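# The Cost of Equivariance at Every Width and at Positive Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric task can be served best by an encoder that breaks its symmetry. Recent work measured this effect exactly in a paired Gaussian broadcast model, provided that there are at most half as many channels as inputs and that each receiver sees one local coordinate. We remove the first restriction and replace the single coordinate by a large neighborhood. For $n$ inputs and every channel count $r\le n$, we find the minimum risk and all optimal encoder Grams. The minimum is exactly the same when receivers see balls of radius $k\le cn$ on a cycle, or $k\le c\sqrt\ell$ on the $\ell$-dimensional cube. Here $c>0$ depends only on the local noise and the signal-to-noise ratio per channel. At radius zero we also find the equivariant optimum for every $r$, and show that its cost returns for $n/2<r<n$ precisely when local observations are noisy. At positive radius, the cost on cycles has order $\min\{r,n/2-r,n/k\}$ for $r\le n/2$. On cubes it vanishes exactly when a certain low-degree polynomial exists. The main tool is a trace inequality for nearly bipartite graphs that has no additive error.

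## 1 Introduction

Equivariance restricts how an encoder can spend a limited number of channels. Anonymous (2026) made the resulting loss computable. In their model, $n$ vertices are paired, and each predicts its partner's Gaussian input. It uses a noisy copy of its own input and a common linear broadcast with $r$ channels. Their main theorem gives the minimum risk and every optimal Gram for $r\le n/2$. A companion theorem gives the translation-invariant optimum on cycles and cubes in the same range.

That work leaves two cases unresolved. With noisy local observations, it gives no optimum for $r>n/2$. At positive depth, where a receiver observes a ball of radius $k\ge1$, it gives only a sufficient condition for equivariance to have a cost. We extend the main theorem to both cases.

**Exact representation optima.** Let $P$ be the power, $\nu$ the channel-noise variance and $\sigma^2$ the local-noise variance. Theorem 2 shows that the minimum total risk is
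$$
n-\frac{\kappa P}{P+\kappa\nu},\qquad \kappa=r+\frac{\min\{r,n-r\}}{1+2\sigma^2},
$$
and classifies the optimizers. It holds whenever the graph of local observations is sufficiently close to bipartite. On a cycle, each receiver can therefore be shown a constant fraction of all inputs without lowering the optimal risk at all.

**The role of width.** At depth zero, the invariant optimum has the same form with a different $\kappa$ (Theorem 3). The gap closes at $r=n/2$. With local noise it then reopens, and stays positive until $r=n$.

**The role of depth.** On cycles, the earlier condition for a positive cost is $(2k+1)r<n/2$. At $r=n/4$ it covers only $k=0$. Theorem 4 shows that the cost at this width has order $n/k$, up to radii linear in $n$. On cubes, within our depth range, it replaces the ball volume $\sum_{j\le k}\binom{\ell}{j}$ in the earlier condition by $2^k$. The new threshold is exact when $r\le n/2$ is a power of two.

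## 2 Related work

**Linear coding with receiver side information.** The model, the symmetry comparison, and the depth-zero cases $r\le n/2$ of Theorems 2 and 3 are due to Anonymous (2026). That paper also finds the depth-zero unrestricted value for $\sigma=0$ and $r>n/2$, without classifying the optimizers. Tan and Jafar (2026) formulate the general joint encoder–decoder objective, of which (2) below is an instance, and prove stationarity guarantees for alternating minimization. Sending pair sums is analog network coding (Katti et al., 2007). Approximating a matrix with a prescribed zero pattern by a low-rank matrix is a least-squares analogue of minrank in index coding (Bar-Yossef et al., 2011), where clique sums are also standard.

**Spectral inequalities for graphs.** Ando and Lin (2015), Guo and Spiro (2022), and Coutinho et al. (2024) compare the positive and negative spectrum of a graph using its chromatic, fractional chromatic, and vector chromatic number, respectively. Their constants are worse than the bipartite constant on every nonbipartite graph. Our positive-depth graphs are not bipartite, and an exact optimum allows no such loss. Lemma 1 avoids it for the spectral function that arises here. Proposition 5 uses fractional colorings in the spirit of Guo and Spiro.

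**Classical tools.** We use the factorization bound for the nuclear norm (Srebro et al., 2004) and the singular-value comparison of Fan and Hoffman (1955). Our random colorings are modeled on padded decompositions (Gupta et al., 2003). Studying a function of an operator through Fourier inversion and limited propagation follows Cheeger et al. (1982).

**Symmetry under a rank budget.** Chlon and Chlon (2026) compute an exact price of symmetry for low-rank bilinear predictors, which arises when the budget splits an irreducible block. The cost studied here comes from side information. It occurs even on the cube, whose translation group has only one-dimensional irreducible representations.

## 3 Exact risk and the cost of symmetry across widths and depths

**Information interface.** Let $\pi$ pair the $n$ vertices, and let $J$ be its permutation matrix. Take independent
$$
x\sim\mathcal N(0,I_n),\qquad \zeta\sim\mathcal N(0,\sigma^2I_n),\qquad \eta\sim\mathcal N(0,\nu I_r),
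\tag{1}
$$
with $0\le\sigma^2<\infty$, $\nu>0$ and $1\le r\le n$. Fix $P>0$. An encoder is a matrix $B\in\mathbb R^{r\times n}$ with $\|B\|_F^2\le P$, and its Gram is $G=B^\top B$. Put $z=Bx+\eta$ and $u=x+\zeta$.

Local observations are described by a simple graph $H$ that contains every edge $\{v,\pi(v)\}$. The receiver whose target is $x_w$ sees $z$ and the values $u_j$ at the $H$-neighbors $j$ of $w$. Let $D(B)$ be the least total mean squared error over measurable decoders, and let $D_{\rm free}=\min_B D(B)$.

The main examples are the cycle $C_n$ with $4\mid n$, and the cube $\{0,1\}^\ell$ with $n=2^\ell\ge4$. In both, $\pi$ is the antipodal map. At *depth* $k$, smaller than the diameter, receiver $v$ predicts $x_{\pi(v)}$ and sees $u$ on the ball of radius $k$ about $v$. Thus $H$ joins $w$ to every vertex within distance $k$ of $\pi(w)$. At depth zero, $H$ is the matching.

We use the abbreviations
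$$
\beta=\frac1d=\frac1{1+\sigma^2},\qquad a=\frac{\beta}{2-\beta},\qquad s=\min\{r,n-r\},
$$
$$
\kappa=r+as,\qquad q=\frac{P}{P+\kappa\nu},\qquad \Gamma(y)=\frac{yP}{P+y\nu}.
$$

**Risk as a matrix fit.** Let $\mathcal S$ be the space of real matrices supported on the edges of $H$. Its members have zero diagonal. Gaussian conditional means are linear, so the optimal predictions have the form $Wz-Au$ with $A\in\mathcal S$. Hence
$$
D(B)=\min_{A\in\mathcal S,\ W\in\mathbb R^{n\times r}}
\|I+A-WB\|_F^2+\nu\|W\|_F^2+\sigma^2\|A\|_F^2 .
\tag{2}
$$
We will eliminate $B$ and $W$, which leaves a question about the spectrum of $A$.

**Nearly bipartite observations.** Call $H$ *$\varepsilon$-bipartite* if it has a random two-coloring under which each vertex, with probability at least $1-\varepsilon$, is at $H$-distance greater than two from all endpoints of monochromatic edges. Bipartite graphs have $\varepsilon=0$. Appendix A.5 shows that at depth $k$ one may take
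$$
\varepsilon=12k/n\ \text{ on the cycle},\qquad \varepsilon=6k/\sqrt\ell\ \text{ on the cube}.
\tag{3}
$$

Let $e(t)$ be the distance from $t$ to $\{-1,0,1\}$, and put $\rho(t)=\min\{e(t)^2,e(t)\}$. Write $y_+=\max\{y,0\}$. For $1<R\le\infty$, define
$$
\psi_R(t)=t^2-(-t-R)_+^2,\qquad
\phi_R(t)=\begin{cases}\min\{t^2,1-2t\},&t\ge0,\\ \psi_R(t),&t\le0.\end{cases}
$$

**Lemma 1 (Spectral balance).** *There is an absolute constant $c_0\in(0,1/5]$ with the following property. Let $0<\theta\le1$ and $R\ge1+\theta$. If $H$ is $c_0\theta$-bipartite, then every symmetric $U\in\mathcal S$ satisfies*
$$
\operatorname{tr}\phi_R(U)\ge\frac{\theta}{16}\operatorname{tr}\rho(U).
$$

On a bipartite graph, the spectrum of $U$ is symmetric and the lemma reduces to a scalar inequality. In general we bound the asymmetry of the spectrum by a multiple of $\varepsilon\operatorname{tr}\rho(U)$. The slack in the scalar inequality is also proportional to $\operatorname{tr}\rho(U)$, so it absorbs the whole error.

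From now on, set
$$
\theta=1-\frac{\beta P}{P+r\nu}\quad\text{if } r\le n/2,\qquad \theta=1\quad\text{if } r>n/2.
$$

**Theorem 2 (Unrestricted value and all optimal Grams).** *Let $1\le r\le n$, and suppose that $H$ is $c_0\theta$-bipartite. Then*
$$
D_{\rm free}=n-\Gamma(\kappa).
\tag{4}
$$
*Unless $\sigma=0$ and $r>n/2$, the optimal Grams are exactly*
$$
G=\begin{cases}\dfrac Pr\,\Pi_+,&r\le n/2,\\[2mm] \dfrac P\kappa\big((1+a)\Pi_++\Pi_0\big),&r>n/2,\end{cases}
\qquad \Pi_+=\frac{U^2+U}2,\quad \Pi_0=I-U^2,
\tag{5}
$$
*where $U\in\mathcal S$ is symmetric, $U^3=U$, and $\operatorname{rank}U=2s$. If $\sigma=0$ and $r>n/2$, they are exactly the positive semidefinite matrices $(P/n)(I+U)$ of rank at most $r$ with $U\in\mathcal S$.*

At depth zero the hypothesis always holds, and $U$ in (5) is a signed matching on $s$ pairs. For $r\le n/2$ this recovers the main theorem of Anonymous (2026). For $r>n/2$ and $\sigma>0$, every optimizer sends a signed sum on $n-r$ pairs and sends the remaining coordinates separately, up to an orthogonal change of channels. Each sum receives $1+a$ times the power of a single coordinate. At positive depth, (3) shows that the theorem applies for $k\le c_0\theta n/12$ on the cycle and $k\le c_0\theta\sqrt\ell/6$ on the cube.

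**The fixed symmetry class.** Let $D_{\rm inv}$ be the minimum risk over encoders whose Gram commutes with all cycle rotations, or with all XOR translations of the cube. These are the encoders that are equivariant for an orthogonal action on the channels.

**Theorem 3 (Invariant value at every width).** *At depth zero on the cycle or cube, for every $1\le r\le n$,*
$$
D_{\rm inv}=n-\Gamma(\kappa_{\rm inv}),\qquad \kappa_{\rm inv}=r+\frac{s^2}{dn-r},
$$
*where the fraction is zero if $r=n$. Thus $D_{\rm inv}>D_{\rm free}$ exactly when $r<n/2$, or when $n/2<r<n$ and $\sigma>0$.*

At positive depth, equivariance has no cost exactly when one of the Grams in Theorem 2 is invariant. Fourier analysis turns this into a question about polynomials, and the answer differs between the two families.

**Theorem 4 (The cost at positive depth).** *Let $k\ge1$, and suppose that the value of $\varepsilon$ in (3) is at most $c_0\theta$.*

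*(a) On the cycle, $D_{\rm inv}>D_{\rm free}$ for exactly the same $r$ and $\sigma$ as in Theorem 3. For $r\le n/2$, put $\mu=\min\{r,\ n/2-r,\ n/k\}$. Then*
$$
2^{-17}\,\theta\beta q^2\mu\ \le\ D_{\rm inv}-D_{\rm free}\ \le\ 8\beta q^2\mu .
\tag{6}
$$

*(b) On the cube, the gap is zero if $\sigma=0$ and $r>n/2$. In every other case, it is zero if and only if some function $f:\{0,1\}^\ell\to\{-1,0,1\}$ of real polynomial degree at most $k$ is nonzero at exactly $2s$ points. In these cases the gap is positive if $0<2s<n/2^k$, and zero if $2s$ is a multiple of $n/2^k$.*

For example, with $r=n/2^{j+1}$ on the cube, the gap vanishes at an admissible depth $k$ exactly when $k\ge j$.

**Larger neighborhoods.** The following bounds hold without any condition on depth.

**Proposition 5 (Clique and coloring bounds).** *Suppose that $H$ has $r$ disjoint cliques of size $m$, and a random independent set that contains each vertex with probability $p>0$. Then*
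$$
\Gamma\!\left(\frac r{1-\beta+\beta/m}\right)\le n-D_{\rm free}\le\Gamma\!\left(\frac r{1-\beta+\beta p}\right).
$$
*On the cycle, one may take $p=1/2-k/n$. If $n/2-k$ divides $n$ and $r\le n/2-k$, one may also take $m=1/p$, and the bounds agree.*

At $r=1$, a triangle already beats (4). Triangles appear at $k\ge n/6$ on the cycle, so the linear depth range of Theorem 2 has the best possible order there.

## 4 Discussion and limitations

In the range of Theorem 2, extra local observations are worth nothing to an optimal unrestricted encoder, but they do help an equivariant one. For $r<n/2$, they reduce its disadvantage on cycles at rate $n/k$ without removing it. On cubes they can remove it entirely.

The constant $c_0$ is not optimized, and the proof gives a small value. The positive-depth theorems therefore concern large graphs, whereas the depth-zero results hold for all parameters. For $r\le n/2$, the proved depth range shrinks when both noise variances tend to zero, and we do not know whether it must. On cubes, (4) fails at $r=1$ for $k\ge\ell/3$, and we leave the range between orders $\sqrt\ell$ and $\ell$ open. We do not give a closed form for $D_{\rm inv}$ at positive depth. All results concern white Gaussian sources and fixed linear encoders.

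## References

Tsuyoshi Ando and Minghua Lin. Proof of a conjectured lower bound on the chromatic number of a graph. *Linear Algebra and its Applications*, 485:480–484, 2015.

Anonymous. The cost of equivariance in noisy linear representations. Submission to ICLR 2027, 2026.

Ziv Bar-Yossef, Yitzhak Birk, T. S. Jayram, and Tomer Kol. Index coding with side information. *IEEE Transactions on Information Theory*, 57(3):1479–1494, 2011.

Jeff Cheeger, Mikhail Gromov, and Michael Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *Journal of Differential Geometry*, 17:15–53, 1982.

Maggie Chlon and Leon Chlon. Symmetry breaking is the price of finite capacity. arXiv:2610.36138, 2026.

Gabriel Coutinho, Thomás Jung Spier, and Shengtong Zhang. Conic programming to understand sums of squares of eigenvalues of graphs. arXiv:2411.08184, 2024.

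Ky Fan and A. J. Hoffman. Some metric inequalities in the space of matrices. *Proceedings of the AMS*, 6:111–116, 1955.

Krystal Guo and Sam Spiro. New eigenvalue bound for the fractional chromatic number. arXiv:2211.04499, 2022.

Anupam Gupta, Robert Krauthgamer, and James R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In *FOCS*, 2003.

Sachin Katti, Shyamnath Gollakota, and Dina Katabi. Embracing wireless interference: Analog network coding. In *ACM SIGCOMM*, 2007.

Nathan Srebro, Jason Rennie, and Tommi Jaakkola. Maximum-margin matrix factorization. In *Advances in Neural Information Processing Systems*, 2004.

Shuo Tan and Syed A. Jafar. Wireless linear computation broadcast. arXiv:2608.05692, 2026.

## A Complete proofs and boundary cases

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $\|X\|_*$ for the nuclear norm, and $X_H$ for the orthogonal projection of $X$ onto $\mathcal S$. Eigenvalues and singular values $\varsigma_i$ are listed in decreasing order.

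### A.1 Two bounds on the risk

Each receiver's observation covariance is positive definite because $\nu>0$. Hence the minimizer $(A,W)$ in (2) is unique, and $D$ is continuous. By compactness, $D_{\rm free}$ and $D_{\rm inv}$ are attained.

**Upper bound.** Let $Z\succeq0$ be nonzero with rank at most $r$, and choose $B$ with $G=PZ/\operatorname{tr}Z$. Substituting $W=yB^\top$ and $A=\beta yG_H$ into (2) gives
$$
D(B)\le n-2yP+y^2\big(\|G\|_F^2-\beta\|G_H\|_F^2+\nu P\big).
$$
Minimizing over $y$ yields
$$
D(B)\le n-\Gamma(K(Z)),\qquad K(Z)=\frac{(\operatorname{tr}Z)^2}{\|Z\|_F^2-\beta\|Z_H\|_F^2}.
\tag{7}
$$

**Lower bound.** Fix a feasible $B$, its optimal $(A,W)$, and $\tau\in(0,1)$. Put $M=I+A$ and $L=WB$. Then
$$
\nu\|W\|_F^2+\frac{\tau^2P}{\nu}\ \ge\ \nu\|W\|_F^2+\frac{\tau^2}{\nu}\|B\|_F^2\ \ge\ 2\tau\|W\|_F\|B\|_F\ \ge\ 2\tau\|L\|_* .
\tag{8}
$$
Write $\varsigma_i=\varsigma_i(M)$ and $l_i=\varsigma_i(L)$, so that $l_i=0$ for $i>r$. Von Neumann's trace inequality, $\langle M,L\rangle\le\sum_i\varsigma_il_i$, gives
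$$
\|M-L\|_F^2+2\tau\|L\|_*\ \ge\ \sum_i\big[(\varsigma_i-l_i)^2+2\tau l_i\big]\ \ge\ \sum_i\varsigma_i^2-\sum_{i\le r}(\varsigma_i-\tau)_+^2 .
\tag{9}
$$
Since $\|A\|_F^2=\sum_i\varsigma_i^2-n$, we obtain
$$
D(B)\ \ge\ d\sum_i\varsigma_i^2-\sum_{i\le r}(\varsigma_i-\tau)_+^2-\sigma^2n-\frac{\tau^2P}{\nu}.
\tag{10}
$$
The right side is strictly increasing in each $\varsigma_i\ge0$, because $d\ge1$ and $\tau>0$.

### A.2 Proof of Lemma 1

Let $H$ be $\varepsilon$-bipartite with $\varepsilon\le1/2$, and put $\delta=\operatorname{tr}\rho(U)$.

**Localizing the defect.** Let $\Sigma$ be the diagonal sign matrix of the random coloring. For $j=0,1,2$, let $V_j$ be the set of vertices within $H$-distance $j$ of an endpoint of a monochromatic edge. Enlarge $V_2$ with additional randomness so that it contains each vertex with probability exactly $\varepsilon$. Let $Q_j$ be the coordinate projector onto $V_j$, and put
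$$
N=I-Q_2,\qquad \omega=\operatorname{tr}\big(Q_2\,\rho(U)\big).
$$
Then $\mathbb EN=(1-\varepsilon)I$ and $\mathbb E\omega=\varepsilon\delta$. Since $U\in\mathcal S$, we also have $Q_jU(I-Q_{j+1})=0$ for $j=0,1$.

Decompose $U=U_0+F_1+F_2$ into functions of $U$ as follows. The matrix $U_0$ rounds each eigenvalue to a nearest point of $\{-1,0,1\}$. The matrices $F_1$ and $F_2$ carry the rounding errors of the eigenvalues with $|t|\le2$ and $|t|>2$, respectively. Thus $\rho(U)=F_1^2+|F_2|$ and $F_2U_0=|F_2|$. It follows that
$$
\|Q_2F_1\|_F^2\le\omega,\qquad \|Q_2F_2Q_2\|_*\le\operatorname{tr}(Q_2|F_2|)\le\omega,
\tag{11}
$$
where the second bound splits $F_2$ into its positive and negative parts.

**Propagation estimate.** For $j=0,1$, set
$$
Y_j=Q_jU_0(I-Q_{j+1})=-Q_j(F_1+F_2)(I-Q_{j+1}).
$$
Taking the inner product of these two expressions and using (11) gives
$$
\|Y_j\|_F^2=-\langle Y_j,Q_jF_1\rangle-\operatorname{tr}(Q_j|F_2|)+\langle U_0,Q_jF_2Q_{j+1}\rangle\le\|Y_j\|_F\sqrt\omega+\omega .
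$$
Hence $\|Y_j\|_F\le2\sqrt\omega$. Moreover,
$$
Q_0N=0,\qquad Q_0U_0N=Y_0N,\qquad Q_0U_0^2N=Q_0U_0Y_1+Y_0U_0N .
$$
For real $y$ we have $e^{\mathrm iyU_0}=I+\mathrm i\sin(y)\,U_0+(\cos y-1)U_0^2$. Therefore $\|Q_0e^{\mathrm iyU_0}N\|_F\le10\sqrt\omega$.

If $t_0$ is the rounding of $t$, then
$$
|e^{\mathrm iyt}-e^{\mathrm iyt_0}|\le\min\{2,|y|\,|t-t_0|\}\le(2+|y|)\sqrt{\rho(t)}.
$$
So $\|Q_0(e^{\mathrm iyU}-e^{\mathrm iyU_0})\|_F\le(2+|y|)\sqrt\omega$. The matrices $X_y=Q_0e^{\mathrm iyU}N$ thus have operator norm at most one and satisfy
$$
\|X_y\|_F\le(12+|y|)\sqrt\omega .
\tag{12}
$$

**Traces of odd functions.** The matrix $C=\Sigma U+U\Sigma$ is supported on monochromatic edges, so $C=Q_0CQ_0$. For $\xi\ge0$, differentiating $e^{\mathrm iyU}\Sigma e^{\mathrm i(y-\xi)U}$ in $y$ gives
$$
e^{\mathrm i\xi U}\Sigma-\Sigma e^{-\mathrm i\xi U}=\mathrm i\int_0^\xi e^{\mathrm iyU}Ce^{\mathrm i(y-\xi)U}\,dy .
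$$
Multiply by $\Sigma N$ on the left and by $N$ on the right, and take traces:
$$
2\operatorname{tr}\big(N\sin(\xi U)\big)=\int_0^\xi\operatorname{tr}\big(\Sigma X_{-y}^*\,C\,X_{y-\xi}\big)\,dy .
$$
Split $C=Q_0(\Sigma U+U\Sigma)Q_0$ according to $U=(U_0+F_1)+F_2$. The first part has operator norm at most $4$. By (11), the second has nuclear norm at most $2\omega$. By (12), the integrand therefore has absolute value at most $4(12+\xi)^2\omega+2\omega$. Taking expectations and using $2(1-\varepsilon)\ge1$ yields
$$
|\operatorname{tr}\sin(\xi U)|\le5\xi(12+\xi)^2\,\varepsilon\delta .
\tag{13}
$$

Now let $f$ be odd and smooth, with $f''$ compactly supported. Fourier inversion gives $f''(t)=\int_0^\infty w(\xi)\sin(\xi t)\,d\xi$, where $w$ decays rapidly and is $O(\xi)$ at zero. The function
$$
f(t)+\int_0^\infty w(\xi)\,\xi^{-2}\sin(\xi t)\,d\xi
$$
is odd and has zero second derivative, so it is a multiple of $t$. Since $\operatorname{tr}U=0$, (13) implies
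$$
|\operatorname{tr}f(U)|\le C_f\,\varepsilon\delta,\qquad C_f=5\int_0^\infty|w(\xi)|\frac{(12+\xi)^2}{\xi}\,d\xi<\infty .
\tag{14}
$$

**The scalar inequality.** Fix two such odd functions $h_1$ and $h_2$, independently of all parameters, with the following properties on $[0,\infty)$:

- $h_1(t)=(2t-1)_+$ outside $(0.4,0.6)$, and $0\le h_1(t)-(2t-1)_+\le\rho(t)/2$ throughout.
- $0\le h_2\le\rho$ throughout, and $h_2\ge\rho/2$ on $[0.4,\infty)$.

For $h_1$, convolve $(2t-1)_+$ with a sufficiently narrow even mollifier. For $h_2$, cut $\rho$ off near zero and smooth its two corners, at $1/2$ and $2$, from below. This is possible because $\rho$ is positive at both corners. Beyond $2$, $\rho$ is affine, so $h_2''$ has compact support.

We claim that on all of $\mathbb R$,
$$
\phi_R+h_1+\frac\theta4h_2\ \ge\ \frac\theta8\rho .
\tag{15}
$$
For $0\le t\le0.4$, we have $\phi_R=\rho$ and $h_1,h_2\ge0$. For $t\ge0.4$, we have $\phi_R+h_1\ge0$ and $h_2\ge\rho/2$. For $t=-y\le0$,
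$$
\phi_R(t)+h_1(t)=y^2-(y-R)_+^2-h_1(y).
$$
If $y\le1$, this is at least $\rho(y)/2$, because $y^2-(2y-1)_+=\rho(y)$. If $y=1+b$ with $b\ge0$, it equals
$$
b^2-\big(b-(R-1)\big)_+^2\ \ge\ b\min\{b,R-1\}\ \ge\ \theta\rho(y).
$$
In both cases $h_2(t)\ge-\rho(y)$, which proves (15).

Summing (15) over the eigenvalues of $U$ and applying (14) gives
$$
\operatorname{tr}\phi_R(U)\ge\big(\theta/8-(C_{h_1}+C_{h_2})\varepsilon\big)\delta .
$$
Take $c_0=\min\{1/5,\ 1/(16(C_{h_1}+C_{h_2}))\}$ and $\varepsilon=c_0\theta$. □

### A.3 Proof of Theorem 2

**Attainment.** Let $U$ be as in (5). A matching on $s$ demand pairs shows that such a $U$ exists. Since $\operatorname{tr}U=0$, the eigenvalues $1$ and $-1$ each have multiplicity $s$. The Gram in (5) is $PZ/\kappa$, where
$$
Z=(1+a)\Pi_++\mathbf 1_{\{r>n/2\}}\Pi_0 .
$$
This matrix has rank $r$, trace $\kappa$, and $\|Z\|_F^2=s(1+a)^2+r-s$. Also $\langle Z_H,U\rangle=s(1+a)$ and $\|U\|_F^2=2s$. Since $\beta=2a/(1+a)$, Cauchy–Schwarz gives $\beta\|Z_H\|_F^2\ge sa(1+a)$. The denominator in (7) is therefore at most $\kappa$, and $K(Z)\ge\kappa$.

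If $\sigma=0$ and $r>n/2$, then $\kappa=n$, and each listed matrix $Z=I+U$ has $K(Z)=n$. Thus every Gram in the theorem has risk at most $n-\Gamma(\kappa)$.

**Reduction to a symmetric matrix.** Let $B$ be feasible, with optimal $(A,W)$. Put
$$
U=\frac{A+A^\top}{2aq},\qquad \tau=1-q,\qquad R=\frac1{aq},\qquad \gamma=\frac{a(1+a)}2,\qquad \gamma'=\frac{a(1-a)}2 .
$$
Then $\gamma=da^2$, $\gamma+\gamma'=a$, and $\tau^2P/\nu=\kappa q(1-q)$. Let $t_i$ be the eigenvalues of $U$, which sum to zero. The symmetric part of $M=I+A$ has eigenvalues $m_i=1+aqt_i$.

The Fan–Hoffman inequality states that $\varsigma_i\ge m_i$. Indeed, every unit vector $v$ in the span of the first $i$ eigenvectors satisfies $\|Mv\|\ge v^\top Mv\ge m_i$. We may therefore replace $\varsigma_i$ by $(m_i)_+$ in (10). Using
$$
(m_i)_+^2=1+2aqt_i+a^2q^2\psi_R(t_i),\qquad (m_i-\tau)_+=q(1+at_i)_+,
$$
we find
$$
D(B)\ge n-\Gamma(\kappa)+q^2\Delta,\qquad
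\Delta=\kappa+\gamma\sum_i\psi_R(t_i)-\sum_{i\le r}(1+at_i)_+^2 .
\tag{16}
$$
It remains to show that $\Delta\ge0$.

**The case $r\le n/2$.** Here $\kappa=r(1+a)$, so $\Delta=\sum_i\Delta_i$ with
$$
\Delta_i=\gamma\psi_R(t_i)+\mathbf 1_{\{i\le r\}}\big[1+a-(1+at_i)_+^2\big].
$$
There are three possibilities:

- If $i\le r$ and $t_i\le0$, then $\Delta_i\ge\gamma\phi_R(t_i)+a$.
- If $i\le r$ and $t_i\ge0$, then $\Delta_i=\gamma(1-2t_i)+\gamma'(t_i-1)^2$.
- If $i>r$, then $\Delta_i=\gamma\psi_R(t_i)$.

In each, $\Delta_i\ge\gamma\phi_R(t_i)$. Call $i$ *misplaced* if $i\le r$ and $t_i\le1/4$, or if $i>r$ and $t_i\ge1/2$. For a misplaced index, the same formulas give $\Delta_i\ge\gamma\phi_R(t_i)+\gamma/4$.

Since $a\le\beta$ and $\kappa\ge r$, we have $R-1\ge1-aq\ge\theta$. Lemma 1 gives
$$
\Delta\ge\frac{\gamma\theta}{16}\operatorname{tr}\rho(U)+\frac\gamma4\,\#\{\text{misplaced indices}\}\ \ge\ 0 .
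\tag{17}
$$
If $\Delta=0$, then $U^3=U$, and $t_i=1$ exactly for $i\le r$. Zero trace then gives $\operatorname{rank}U=2r$.

**The case $r>n/2$.** Here $\kappa=r+a(n-r)$. Put $g(t)=\gamma\psi_R(t)+2at+a$. Adding $2a\sum_it_i=0$ to $\Delta$ gives $\Delta=\sum_i\Delta_i$ with
$$
\Delta_i=g(t_i)+\mathbf 1_{\{i\le r\}}\big[1-a-(1+at_i)_+^2\big].
$$
Note that $R>1/a\ge1$. If $i\le r$ and $t_i\ge-1/a$, then $\Delta_i=\gamma't_i^2$. In all other cases, $\Delta_i\ge g(t_i)$.

The function $g$ is convex, and its tangent at $-1$ is $\gamma'(1+2t)$. Also $g(t)>\gamma't^2$ for $t\ge0$. Hence $\Delta_i\ge\gamma'\phi_\infty(-t_i)$ for every $i$. Lemma 1, applied to $-U$ with $\theta=1$, gives
$$
\Delta\ge\gamma'\operatorname{tr}\phi_\infty(-U)\ge\frac{\gamma'}{16}\operatorname{tr}\rho(U)\ge0 .
$$
This completes the proof of (4).

Suppose that $\Delta=0$. If $\sigma>0$, then $\gamma'>0$, so $U^3=U$. The equalities $\Delta_i=\gamma'\phi_\infty(-t_i)$ force $t_i=-1$ exactly for $i>r$. Thus $\operatorname{rank}U=2(n-r)$.

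If $\sigma=0$, then $a=1$ and $\gamma'=0$. The convex function $g$ equals $(t+1)^2$ near $-1$, so it is positive elsewhere. Hence all $t_i\ge-1$, with equality for $i>r$. This says that $I+U\succeq0$ and $\operatorname{rank}(I+U)\le r$.

**Recovering the Gram.** Let $B$ be optimal, so that every inequality leading to (4) is tight. Strict monotonicity in (10) gives $\varsigma_i=(m_i)_+$. Thus $\|M\|_F$ is at most the Frobenius norm of the symmetric part of $M$. It follows that $M$ is symmetric and $M-\tau I=q(I+aU)$.

In each equality case above, $I+aU$ is positive semidefinite. Either its rank is at most $r$, or its $r$th eigenvalue strictly exceeds the next. By the Eckart–Young theorem, its unique nearest matrix of rank at most $r$ in Frobenius norm is its truncation $Z$ to the top $r$ eigenvalues. This is the matrix $Z$ used for attainment.

Equality in (9) means that $L$ minimizes, over rank at most $r$,
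$$
\|M-L\|_F^2+2\tau\|L\|_*=\|M-\tau I-L\|_F^2+2\tau\big(\|L\|_*-\operatorname{tr}L\big)+\text{constant}.
$$
The second term is nonnegative and vanishes at $qZ$. Hence $L=qZ$. Equality in (8) now reads $\|\nu W-\tau B^\top\|_F^2=0$. Therefore $G=(\nu/\tau)WB=PZ/\kappa$, as claimed. □

### A.4 Proof of Theorem 3

**Invariant decoders.** At any depth, suppose that $G$ commutes with a translation matrix $T$. Then $BT$ and $B$ have the same Gram, so $BT=OB$ for an orthogonal $O$. The pair $(T^\top AT,\ T^\top WO)$ has the same objective value in (2) as $(A,W)$. By uniqueness, the optimal $A$ commutes with $T$.

**Converse.** At depth zero, this forces $A=\alpha J$. The singular values of $M$ are $1+|\alpha|$ and $\big|1-|\alpha|\big|$, each with multiplicity $n/2$. By monotonicity of (10), it suffices to treat $|\alpha|\le1$.

Put $\bar q=P/(P+\kappa_{\rm inv}\nu)$, $\tau=1-\bar q$, and $|\alpha|=\bar qt$. Then
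$$
\sum_i\varsigma_i^2=n(1+\bar q^2t^2),\qquad \sum_{i\le r}(\varsigma_i-\tau)_+^2\le\bar q^2(r+2st+rt^2).
$$
Thus (10) gives
$$
D(B)\ge n-\kappa_{\rm inv}\bar q(1-\bar q)-\bar q^2\big[r+2st-(dn-r)t^2\big].
$$
The bracket is at most $\kappa_{\rm inv}$, so $D(B)\ge n-\Gamma(\kappa_{\rm inv})$.

**Attainment.** As observed by Anonymous (2026), the $+1$ eigenspace of $J$ contains an invariant subspace of every dimension $m\le n/2$. Write $E_m$ for its projector. On the cube, use any $m$ even-weight Walsh characters. On the cycle, use the frequencies $2j$ with $|j|\le(m-1)/2$ for odd $m$, and with $1\le|j|\le m/2$ for even $m<n/2$. For $m=n/2$, use the whole eigenspace.

For $r\le n/2$, take $Z=E_r$. Then $\|Z_H\|_F^2=r^2/n$ and $K(Z)=\kappa_{\rm inv}$.

For $r>n/2$, put $t=s/(dn-r)\in[0,1]$, with $t=0$ if $r=n$, and take
$$
Z=(1+t)\frac{I-J}2+(1-t)E_{r-n/2}.
$$
Then $\operatorname{tr}Z=r+st=\kappa_{\rm inv}$ and $\|Z\|_F^2=r+2st+rt^2$. Also $\langle Z,J\rangle=-(s+rt)=-dnt$, so $Z_H=-dtJ$ by invariance. Again $K(Z)=\kappa_{\rm inv}$, and (7) gives the value.

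Finally, for $r<n$, the difference $\kappa-\kappa_{\rm inv}$ has the sign of $dn-r-(2d-1)s$. This equals $d(n-2r)$ for $r\le n/2$ and $\sigma^2(2r-n)$ for $r\ge n/2$. At $r=n$, both $\kappa$ and $\kappa_{\rm inv}$ equal $n$. □

### A.5 Proof of Theorem 4

**The colorings in (3).** Suppose that a coloring gives antipodes opposite colors and is constant on the ball of radius $3k$ about $v$, in the cycle or cube metric. An $H$-walk of length $j\le3$ from $v$ ends within distance $jk$ of $\pi^j(v)$, so its colors alternate. Hence no monochromatic edge has an endpoint within $H$-distance two of $v$.

On the cycle, give one color to a uniformly random arc of $n/2$ vertices. The ball contains at most $6k$ cycle edges, and each is cut with probability $2/n$.

On the cube, let $m$ be the largest odd integer at most $\ell$. Color $v$ by the majority of the first $m$ bits of $v\oplus y$, with $y$ uniform. The ball is monochromatic unless the weight of these bits takes one of at most $6k$ central values. Each value has probability at most $(m+1)^{-1/2}\le\ell^{-1/2}$. This proves (3).

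**When the gap vanishes.** If $\sigma=0$ and $r>n/2$, the invariant Gram $(P/n)(I+J)$ is optimal. In every other case, the gap is zero exactly when some $U$ in (5) is invariant. Indeed, an invariant $U$ gives an invariant Gram. Conversely, for an invariant encoder the matrix $U$ of Appendix A.3 is invariant by Appendix A.4. If that encoder attains $D_{\rm free}$, then $U$ satisfies the conditions in (5).

**Cubes.** The invariant members of $\mathcal S$ are the products of $J$ with convolutions supported on Hamming weights at most $k$. Their Walsh eigenvalues are $(-1)^{|y|}f(y)$, where $f$ is an arbitrary real polynomial of degree at most $k$. The conditions $U^3=U$ and $\operatorname{rank}U=2s$ become the stated criterion.

A nonzero multilinear polynomial of degree at most $k$ is nonzero at no fewer than $n/2^k$ points. To see this standard fact, fix the variables outside a monomial of top degree; every such restriction is nonzero. On the other hand, Boolean functions of $k$ coordinates realize every multiple of $n/2^k$ up to $n$ as a support size. This proves (b).

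**Cycles: strictness.** An invariant symmetric $U\in\mathcal S$ has eigenvalues
$$
(-1)^jf(2\pi j/n),\qquad 0\le j<n,
$$
where $f$ is a real trigonometric polynomial of degree at most $k$. The depth hypothesis gives $n\ge60k$. If $U^3=U$, then $f^3-f$ has more than $6k$ zeros and so vanishes identically. Thus $f$ is constant, and $\operatorname{rank}U\in\{0,n\}$. Both ranks occur, for $U=0$ and $U=J$. This proves the first claim of (a).

**Cycles: lower bound.** Let $r\le n/2$, and apply (17) to an invariant encoder. By continuity of $f$, there are three cases.

1. If $|f|<1/2$ everywhere, each $i\le r$ is misplaced or has $\rho(t_i)\ge1/16$. So $\Delta\ge\gamma\theta r/256$.

2. If $|f|>1/2$ everywhere, then $f$ has constant sign and $n/2$ eigenvalues exceed $1/2$. So $\Delta\ge\gamma(n/2-r)/4$.

3. Otherwise $|f|=1/2$ at some point. We use Bernstein's inequality, $\|f'\|_\infty\le k\|f\|_\infty$. If $\|f\|_\infty\le4$, then $1/4\le|f|\le3/4$ on an arc of length $1/(8k)$ about that point. If $\|f\|_\infty>4$, then $|f|\ge2$ on an arc of length $1/k$ about a maximum of $|f|$. Either way, $\rho(f)\ge1/16$ at no fewer than $\lfloor n/(16\pi k)\rfloor\ge n/(32\pi k)$ grid points. So $\Delta\ge2^{-15}\gamma\theta n/k$.

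Since $\gamma\ge\beta/4$, equation (16) gives the lower bound in (6).

**Cycles: upper bound.** The gap is zero at $r=n/2$, so let $r<n/2$ and take $Z=E_r$. Its paired entries equal $r/n$. Therefore
$$
r/2-\|Z_H\|_F^2\le r/2-r^2/n\le\min\{r,\ n/2-r\}.
$$
Each row of $Z$ has period $n/2$ and squared norm $r/n$. Its entries at offsets $n/2+m$, for $-n/4<m\le n/4$, thus have squared sum $r/(2n)$. For $m\ne0$, summing the geometric series bounds such an entry in absolute value by
$$
\frac1n\left(1+\frac1{|\sin(2\pi m/n)|}\right)\le\frac1{2|m|}.
$$
The entries with $|m|>k$ have squared sum at most $1/(2k)$ per row. Hence $r/2-\|Z_H\|_F^2\le n/(2k)$ as well, and this difference is at most $\mu$.

Put $\lambda=\|Z_H\|_F^2/r$ and $\kappa'=K(Z)=r/(1-\beta\lambda)$. Theorem 2 and (7) imply $\kappa'\le\kappa=r/(1-\beta/2)$, so $\lambda\le1/2$. Consequently $\kappa-\kappa'\le4\beta r(1/2-\lambda)\le4\beta\mu$. Since $\kappa'\ge r\ge\kappa/2$,
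$$
D_{\rm inv}-D_{\rm free}\le\Gamma(\kappa)-\Gamma(\kappa')=\frac{(\kappa-\kappa')P^2}{(P+\kappa\nu)(P+\kappa'\nu)}\le8\beta q^2\mu .\qquad\square
$$

### A.6 Proof of Proposition 5, and the limits of formula (4)

Let $Z$ project onto the span of the $r$ clique indicators. Then $\|Z_H\|_F^2=r(1-1/m)$, and (7) gives the first inequality.

For the second, let $b_j$ be the columns of $B$. Conditioning first on the local observations shows that the explained variance of $x_w$ is
$$
g_w=b_w^\top\Big(\nu I+BB^\top-\beta\sum_{j\sim w}b_jb_j^\top\Big)^{-1}b_w .
$$
For an independent set $\mathcal I$, put $X=\sum_{j\in\mathcal I}b_jb_j^\top$ and $C=\nu I+(1-\beta)BB^\top$. If $w\in\mathcal I$, the matrix being inverted dominates $C+\beta X$. Hence
$$
\sum_{w\in\mathcal I}g_w\le\operatorname{tr}\big[X(C+\beta X)^{-1}\big]=\frac1\beta\Big(r-\operatorname{tr}\big[C(C+\beta X)^{-1}\big]\Big).
$$
The right side is concave in $X$, since matrix inversion is convex on positive definite matrices. For the random independent set, $\mathbb EX=pBB^\top$. Apply Jensen's inequality first to $X$ and then to the $r$ eigenvalues of $BB^\top$:
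$$
\sum_wg_w\le\operatorname{tr}\Big[BB^\top\big(\nu I+(1-\beta+\beta p)BB^\top\big)^{-1}\Big]\le\Gamma\!\left(\frac r{1-\beta+\beta p}\right).
$$
On the cycle, a uniformly random arc of $n/2-k$ vertices is independent in $H$. If this length divides $n$, the residue classes modulo $n/2-k$ are disjoint cliques of size $1/p$. □

**Triangles.** On the cycle with $k\ge n/6$, the vertices $0$, $\lfloor n/3\rfloor$ and $2\lfloor n/3\rfloor$ form a triangle of $H$. On the cube with $k\ge\ell/3$ and $\ell\ge3$, partition the coordinates into three nonempty blocks of size at most $k$; their indicator vectors form a triangle. For $\ell=2$ and $k=1$, $H$ is complete. In each case, Proposition 5 with $r=1$ and $m=3$ gives risk strictly below (4).

**Excluding triangles is not enough.** For $\ell=4$ and $k=1$, the graph $H$ is triangle-free and has $40$ edges. Its adjacency eigenvalues are $(-1)^j(5-2j)$, with multiplicities $\binom4j$. The projector $Z$ for the eigenvalue $-3$ is invariant and has rank five. Cauchy–Schwarz against the adjacency matrix gives $\|Z_H\|_F^2\ge15^2/80>5/2$. By (7), this invariant encoder has risk strictly below (4) at $r=5$.
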